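# On the Cost of Translating Boosted Trees into Random Forests of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors in the exponent, how large a random forest of depth $D$ must be in order to reproduce a boosted tree of depth $d$ over $n$ Boolean variables. For every fixed $d\ge 2$ and every $D$ between $d$ and a constant fraction of $n$, the worst-case size is $2^{\widetilde\Theta(n^d/D^{d-2})}$. In particular, forests of linear depth may need size $2^{\widetilde\Omega(n^2)}$, although a single tree of depth $n$ and size $O(2^n)$ always suffices. Equivalently, we obtain a nearly tight tradeoff between the degree and the weight of polynomial threshold functions, improving both the known lower bounds and the known upper bound.

## 1 Introduction

Algorithms for eXplainable AI (XAI) are usually tied to one ML model. They can be reused for another model when predictors can be translated without changing any prediction and without growing too much. With this motivation, de Colnet and Marquis [2023] mapped the polynomial translations between eleven languages of binary classifiers. Their central separation among tree ensembles states that boosted trees (BT) have no polynomial-space translation into random forests (RF). The witness is a boosted tree of depth 2 over $n$ variables that requires forests of size $2^{\Omega(\sqrt n)}$. They leave the comparison of ensembles of bounded depth for future work.

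The question addressed here is *how much the translation from BT to RF costs for each pair of depth bounds*. Suppose that a boosted tree of depth $d$ has been learned, and that the available XAI algorithm accepts forests of depth $D\ge d$. One can replace each weighted tree by as many copies as its weight, but this makes no use of the additional depth. Let $\mathrm{cost}(n,d,D)$ be the worst-case size of a smallest equivalent forest. Our main result is that, for fixed $d\ge2$ and all $d\le D\le n/12000$,

$$\Omega\!\left(\frac{n^d}{D^{d-2}\log n}\right)\ \le\ \log \mathrm{cost}(n,d,D)\ \le\ O\!\left(\frac{n^d}{D^{d-2}}\log\frac{2n}{D}\right).\tag{1}$$

The strongest earlier bounds we know of come from work on polynomial threshold functions. The upper bound $O(n^d\log n)$ follows from [Muroga, 1971] and is tight for $D=d$ [Podolskii, 2009]. Podolskii [2011] proved the lower bound $\Omega(n^d/D^{4d})$ for $D$ up to a small multiple of $n^{1/5}/\log n$. At linear depth, the best lower bound was $\Omega(n)$ [Sherstov, 2013; Sherstov, 2021].

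After the definitions in Section 2, we prove the lower bound of (1) in Section 3 and the upper bound in Section 4. In Section 5, we extend (1) to $D\le(1/2-\varepsilon)n$ for large enough $d$, and we show that it fails when $D$ is close to $n$. Section 6 covers further literature and Section 7 lists what remains open. Table 1 gives an overview.

| Depth $D$ | Earlier lower bound | Lower bound here | Upper bound here |
|---|---|---|---|
| $n^\alpha$, $0<\alpha<1/5$ | $\Omega(n+n^d/D^{4d})$ | $\Omega(n^dD^{2-d}/\log n)$ | $O(n^dD^{2-d}\log n)$ |
| $cn$, $0<c\le 1/12000$ | $\Omega(n)$ | $\Omega(n^2/\log n)$ | $O(n^2)$ |
| at least $(1-c_d)n$ | $\Omega(n)$ | unchanged | $O(n)$ |

Table 1: Bounds on $\log\mathrm{cost}(n,d,D)$ in three regimes, for fixed $d\ge2$. The earlier general upper bound is $O(n^d\log n)$.

## 2 Preliminaries

A *Boolean function* is a mapping $f:\{0,1\}^n\to\{-1,1\}$. Logarithms are in base 2. For a real function on a finite set, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual unnormalized norms.

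### 2.1 Tree-Based Models

**Decision tree.** Internal nodes test variables and leaves are labelled by $\pm1$. The *depth* is the largest number of tests on a path, and the *size* is the number of nodes.

**Boosted tree.** Trees $T_1,\dots,T_t$ with integer weights $w_1,\dots,w_t$ represent the function that equals $1$ exactly when $\sum_i w_iT_i\ge0$. We write $\mathrm{BT}_d$ for the boosted trees whose trees have depth at most $d$.

**Random forest.** This is the case where all weights are 1. The size of a forest is the total size of its trees. We write $\mathrm{RF}_D$ for the forests whose trees have depth at most $D$.

### 2.2 Polynomials

Let $\mathcal P_k$ be the space of real functions on $\{0,1\}^n$ of degree at most $k$. The *parities* $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ with $|S|\le k$ form an orthogonal basis of $\mathcal P_k$. Its dimension is $\binom n{\le k}\le(en/k)^k$ for $1\le k\le n$.

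Let $g_1,\dots,g_h$ be an orthonormal basis of a space of functions on a finite set, and let $\kappa=\sum_i g_i^2$. By Cauchy–Schwarz, every $g$ in this space satisfies

$$g(z)^2\le\kappa(z)\|g\|_2^2,\qquad\text{where }\sum_z\kappa(z)=h.\tag{2}$$

For $\mathcal P_k$ on the whole cube, $\kappa$ is the constant $h/2^n$.

### 2.3 Translations

For $d\le D\le n$, we define $\mathrm{cost}(n,d,D)$ as the least $s$ such that every classifier in $\mathrm{BT}_d$ over $n$ variables has an equivalent in $\mathrm{RF}_D$ of size at most $s$. The following links with polynomials are standard (see [Goldmann *et al.*, 1992; Freund, 1995] for the last one).

**Proposition 1.** *Let $f$ be a Boolean function.*

*(a) $f$ has a representation in $\mathrm{BT}_d$ if and only if $fP>0$ everywhere for some $P\in\mathcal P_d$. If $P$ is integer-valued, then $\binom n{\le d}$ trees with weights of magnitude at most $2^d\|P\|_\infty$ suffice.*

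*(b) If $f$ is represented by a forest in $\mathrm{RF}_D$ with $t$ trees, then $1\le fp\le 2t+1$ for some $p\in\mathcal P_D$.*

*(c) Suppose that, for every probability distribution $\mu$, some $S$ with $|S|\le D$ satisfies $|\sum_x\mu(x)f(x)\chi_S(x)|\ge\eta>0$. Then $f$ has a representation in $\mathrm{RF}_D$ of size $O(2^Dn/\eta^2)$.*

*Proof.* A tree of depth $k$ belongs to $\mathcal P_k$, so the polynomial $1+2\sum_iw_iT_i$ proves (b) and one direction of (a). Conversely, $P$ can be made integer-valued by perturbing and scaling its coefficients. Then $2^dP$ is an integer combination of parities with coefficients bounded by $2^d\|P\|_\infty$, and $\chi_S$ is a tree of depth $|S|$.

For (c), the minimax theorem gives a random signed parity $T$ of degree at most $D$ with $\mathbb E[f(x)T(x)]\ge\eta$ for all $x$. By Hoeffding's inequality, a forest of $\lceil2n/\eta^2\rceil$ independent samples errs on a given $x$ with probability at most $e^{-n}$. Hence some such forest makes no error. $\square$

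## 3 Lower Bounds for Translations from BT to RF

We build a quadratic polynomial with many levels, each of which forces every polynomial of small linear degree with the same signs to grow by an exponential factor. We then chain many copies of it.

In Sections 3.1 and 3.2, $N$ is a sufficiently large integer and

$$U=\{0,1\}^N,\qquad H=2^{N/100},\qquad r=\lfloor N/10\rfloor,\qquad W=2^r.$$

A polynomial has *low degree* if its degree is at most $N/4000$. The polynomials on $U$ of degree at most $N/2000$ form a space of dimension at most $(2000e)^{N/2000}\le H$. A *slope* is an integer $\theta$ with $0\le\theta\le200N^4$.

### 3.1 Random Linear Forms

The sums of a polynomial over the level sets of a suitable random linear map vary smoothly. It is essential that this holds on an arbitrary set $V$, with an error depending only on the values taken on $V$.

**Proposition 2.** *Let $V\subseteq U$, let $c\in\{1,2\}$ and let $R\ge2$ be an integer. There is a linear map $\lambda:\mathbb Z^N\to\mathbb Z^c$ with $\lambda(U)\subseteq\{0,\dots,N^2R-1\}^c$ and the following property. For $g$ of degree at most $N/2000$, put $F_g(s)=\sum_{w\in V,\ \lambda(w)=s}g(w)$. Then, for all $s,v\in\mathbb Z^c$ and all $j\ge0$,*

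$$\left|\sum_{t=0}^j(-1)^t\binom jtF_g(s+tv)\right|\le\left(\frac2R\right)^c\left(\frac{2\pi\|v\|_1}R\right)^j\|g\|_1+2^j\sqrt{2H}\,\|g\|_2,$$

*where the norms of $g$ are taken over $V$.*

*Proof.* Choose the coefficients of $\lambda$ independently, each as a sum of $N$ independent uniform elements of $\{0,\dots,R-1\}$. The condition on $\lambda(U)$ always holds. Write $\mathbf e(t)=\exp(2\pi \mathrm i t)$ and, for $\xi\in[-\frac12,\frac12]^c$, let

$$\widehat F_g(\xi)=\sum_{w\in V}g(w)\,\mathbf e(\xi\cdot\lambda(w)).$$

Let $\Xi$ be the set of those $\xi$ with $\|\xi\|_\infty\ge1/R$.

If $u$ is uniform in $\{0,\dots,R-1\}$ and $1/R\le|t|\le1/2$, then $|\mathbb E\,\mathbf e(tu)|\le1/(R|\sin\pi t|)\le1/2$. Two distinct points $w,w'\in U$ differ by $\pm1$ in some coordinate. By independence, $|\mathbb E\,\mathbf e(\xi\cdot\lambda(w-w'))|\le2^{-N}$ for $\xi\in\Xi$. For such $\xi$, it follows that

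$$\mathbb E|\widehat F_g(\xi)|^2\le\|g\|_2^2+2^{-N}\|g\|_1^2\le2\|g\|_2^2.$$

Take an orthonormal basis $(g_i)$ of the restrictions to $V$ of the polynomials of degree at most $N/2000$. Some $\lambda$ satisfies $\sum_i\int_\Xi|\widehat F_{g_i}|^2\le2H$, and we fix it. By Cauchy–Schwarz, $\int_\Xi|\widehat F_g|\le\sqrt{2H}\|g\|_2$ for every $g$.

By Fourier inversion, the sum to be bounded equals

$$\int_{[-1/2,1/2]^c}\widehat F_g(\xi)\,\mathbf e(-\xi\cdot s)\,\bigl(1-\mathbf e(-\xi\cdot v)\bigr)^j\,d\xi.$$

The integral over $\Xi$ is bounded by the second term of the statement. The complement of $\Xi$ has measure $(2/R)^c$, and there the integrand has modulus at most $\|g\|_1(2\pi\|v\|_1/R)^j$. $\square$

We use Proposition 2 twice. First, we find polynomially many parallel slices of $U$ that together control every low-degree polynomial, and such that a sign change at a slice makes the polynomial exponentially small on it.

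**Proposition 3.** *There are an integer linear form $L$, with $0\le L<N^2W$ on $U$, and an integer $1\le\tau\le W$ such that the quantities*

$$\nu_\theta(g)=\frac W{2^N}\sum_{x\in U,\ L(x)=\theta\tau}|g(x)|$$

*satisfy the following for every low-degree $g$.*

*(a) $\nu_\theta(g)\le3\|g\|_\infty$ for every slope $\theta$.*

*(b) $\nu_\theta(g)\ge\|g\|_\infty/(2N^2H)$ for some slope $\theta$.*

*(c) If $g\ge0$ where $L=\theta\tau$ and $g\le0$ where $L=\theta\tau-1$, then $\nu_\theta(g)\le14\|g\|_\infty/W$.*

*Proof.* Let $L$ be given by Proposition 2 with $V=U$, $c=1$ and $R=W$. Let $\tau=\lfloor W/(100N^2)\rfloor$, which is at least $W/(200N^2)$. We have $2\sqrt{2H}\,2^{N/2}\le2^N/W^4$. So every $\phi$ of degree at most $N/2000$ with $\|\phi\|_\infty\le1$ satisfies

$$|F_\phi(s)|\le\frac{2\|\phi\|_1}W+\frac{2^N}{W^4},\qquad|F_\phi(s)-F_\phi(s-1)|\le\frac{4\pi\|\phi\|_1}{W^2}+\frac{2^N}{W^4}.\tag{3}$$

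We may assume $\|g\|_\infty=1$. The first inequality with $\phi=1$ gives (a). Under the hypothesis of (c), we have $\sum_{L=\theta\tau}|g|\le F_g(\theta\tau)-F_g(\theta\tau-1)$, so the second inequality gives (c).

For (b), let $\sigma=\|g\|_2^2$. By (2), $\sigma\ge2^N/H\ge2^N/W^2$. Some integer $s\in[0,N^2W)$ has $F_{g^2}(s)\ge\sigma/(N^2W)$, and $\theta=\lfloor s/\tau\rfloor$ is a slope. By (3), consecutive values of $F_{g^2}$ differ by at most $14\sigma/W^2$. Hence

$$F_{g^2}(\theta\tau)\ge\frac\sigma{N^2W}-\frac{14\sigma\tau}{W^2}\ge\frac{\sigma}{2N^2W}\ge\frac{2^N}{2N^2WH}.$$

Since $|g|\ge g^2$, (b) follows. $\square$

Second, we cut any large set by two affine forms, so that a polynomial which is small along any one of many rays is also small at their common origin.

**Proposition 4.** *Let $V\subseteq U$ with $|V|\ge2^{N/2}$. There are integer affine forms $y,y'$, bounded by $N^7$ in absolute value on $U$, and a set $V'\subseteq V$ on which both vanish, such that $|V'|\ge|V|/N^{15}$ and the following holds. For a slope $\theta$, let*

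$$V[\theta]=\{z\in V: y(z)>0,\ y'(z)=\theta y(z)\}.$$

*If $q$ has low degree, $|q|\le\alpha$ on $V$ and $|q|\le\beta$ on $V[\theta]$, then*

$$q(z)^2\le2HN^{14}\left(W\beta^2+2\alpha^2/W\right)\quad\text{for all }z\in V'.$$

*Proof.* Apply Proposition 2 with $c=2$ and $R=N^5$. The map $\lambda$ takes at most $N^{14}$ values, so some level set $X=\{z\in V:\lambda(z)=s\}$ has $|X|\ge|V|/N^{14}$. Put $(y,y')=\lambda-s$. Apply (2) to the low-degree polynomials restricted to $X$, and let $V'=\{z\in X:\kappa(z)\le2H/|X|\}$. By Markov's inequality, $|V'|\ge|X|/2$.

Now use Proposition 2 with $g=q^2$, $v=(1,\theta)$ and $j=r$. We have $2\pi\|v\|_1/R\le1/2$. For $t\ge1$, the points of $V$ with $\lambda=s+tv$ lie in $V[\theta]$. Isolating the term $t=0$ gives

$$\sum_{z\in X}q(z)^2\le W|V|\beta^2+\frac{|V|\alpha^2}W+W\sqrt{2H|V|}\,\alpha^2\le|V|\left(W\beta^2+\frac{2\alpha^2}W\right),$$

where the last step uses $2HW^4\le|V|$. On $V'$ we have $\kappa\le2HN^{14}/|V|$, so (2) completes the proof. $\square$

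### 3.2 Comparing $\mathrm{BT}_2$ and $\mathrm{RF}_D$

Consider the quadratic polynomial $(2L(x)+1)y(z)-2\tau y'(z)$. Along the ray of slope $\theta$, it changes sign at the slice $L=\theta\tau$. A low-degree polynomial with the same signs is therefore small on a different slice along each ray. At the origin of the rays it is small on all the slices, and hence for all $x$. The quadratic polynomial vanishes there, which leaves room for another level.

**Proposition 5.** *Let $G=2^{N^2/(2000\log N)}$. There is an integer polynomial $Q(x,z)$ on $U\times U$, affine in $x$ and affine in $z$, with $Q(x,0)=0$ and $\|Q\|_\infty\le2^{O(N^2/\log N)}$, such that every low-degree $p$ with $pQ\ge0$ satisfies*

$$\|p\|_\infty\ge G\cdot\max_x|p(x,0)|.$$

*Proof.* Let $m=\lfloor N/(30\log N)\rfloor$ and $V_0=U$. For $j=1,\dots,m$, apply Proposition 4 to $V_{j-1}$ to obtain $y_j,y_j'$ and $V_j\subseteq V_{j-1}$. This is allowed because $2^NN^{-15m}\ge2^{N/2}$. After negating some of the variables $z_i$, we may assume $0\in V_m$. With $L$ and $\tau$ from Proposition 3, define

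$$Q_j=(2L(x)+1)\,y_j(z)-2\tau\,y'_j(z),\qquad Q=\sum_{j=1}^mK^{m-j}Q_j,$$

where $K=1+\max_j\|Q_j\|_\infty=2^{O(N)}$. At every point, $Q$ has the sign of the first nonzero $Q_j$. The stated bound on $\|Q\|_\infty$ holds, and $Q(x,0)=0$.

Let $M_j$ be the maximum of $|p|$ on $U\times V_j$. We claim that $M_j\le2^{-N/40}M_{j-1}$. Choose $z^*\in V_j$ with $\|p(\cdot,z^*)\|_\infty=M_j$. Choose a slope $\theta$ for $p(\cdot,z^*)$ as in Proposition 3(b). Let $\epsilon_x\in\{-1,1\}$ satisfy $\epsilon_xp(x,z^*)=|p(x,z^*)|$, and put

$$q(z)=\frac W{2^N}\sum_{L(x)=\theta\tau}\epsilon_x\,p(x,z).$$

This polynomial has low degree. It satisfies $q(z^*)\ge M_j/(2N^2H)$ and $|q(z)|\le\nu_\theta(p(\cdot,z))$. By Proposition 3(a), $|q|\le3M_{j-1}$ on $V_{j-1}$.

For $z\in V_{j-1}[\theta]$, the polynomials $Q_1,\dots,Q_{j-1}$ vanish and

$$Q_j(x,z)=y_j(z)\bigl(2(L(x)-\theta\tau)+1\bigr),\qquad y_j(z)>0.$$

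Thus $p(\cdot,z)$ meets the hypothesis of Proposition 3(c), and $|q|\le14M_{j-1}/W$ on $V_{j-1}[\theta]$. Proposition 4 now gives $q(z^*)^2\le428HN^{14}M_{j-1}^2/W$. Consequently,

$$M_j\le42N^9H^{3/2}W^{-1/2}M_{j-1}\le2^{-N/40}M_{j-1},$$

because $H^{3/2}W^{-1/2}=O(2^{-0.035N})$. This proves the claim. Finally, $\|p\|_\infty=M_0\ge2^{mN/40}M_m\ge G\max_x|p(x,0)|$. $\square$

### 3.3 Comparing $\mathrm{BT}_d$ and $\mathrm{RF}_D$

The remaining $d-2$ tests of each tree are used to address many copies of $Q$.

**Proposition 6.** *Let $n$ be large enough and let $2\le d\le D\le n/12000$. Put*

$$k=\left\lfloor\frac n{12000D}\right\rfloor,\qquad b=\binom k{\le d-2}\frac{n^2}{\log n}.$$

*Some $f$ over $n$ variables has a representation in $\mathrm{BT}_d$ with $O(b)$-bit weights, while every $p\in\mathcal P_D$ with $fp\ge1$ has $\|p\|_\infty\ge2^{\Omega(b)}$. Hence every forest in $\mathrm{RF}_D$ for $f$ has $2^{\Omega(b)}$ trees. The implied constants are absolute.*

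*Proof.* Let $N=4000Dk$, so that $n/6\le N\le n/3$. We use variables $x,z,u\in\{0,1\}^N$. The other variables are irrelevant and are set to 0 in $p$. Split $z$ and $u$ into $4000D$ blocks $z_j,u_j\in\{0,1\}^k$, and call $(z_j,u_j)$ the $j$th *slot*.

List the subsets of $\{1,\dots,k\}$ of size at most $d-2$ as $A_1,\dots,A_m$, by nondecreasing size. Let $z^{(i)}\in\{0,1\}^N$ be the vector whose $j$th block is $z_j\prod_{t\in A_i}u_{j,t}$. With $Q$ from Proposition 5 and $K=1+\|Q\|_\infty$, let $f$ be the sign of the odd-valued polynomial

$$P=1+2\sum_{i=1}^mK^iQ(x,z^{(i)}).$$

Whenever one of the $Q(x,z^{(i)})$ is nonzero, the last such value determines the sign. Moreover, $P$ has degree at most $d$ and $\|P\|_\infty\le2^{O(b)}$, so Proposition 1(a) gives the representation in $\mathrm{BT}_d$.

For $0\le i\le m$, let $X_i$ be the set of assignments with $z^{(l)}=0$ for all $l>i$. We show that $\max_{X_i}|p|\ge G\max_{X_{i-1}}|p|$ for $i\ge1$. Let $(x^*,z^*,u^*)$ maximize $|p|$ on $X_{i-1}$. For $\zeta\in\{0,1\}^N$, fill the slots by

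$$(z_j,u_j)=\begin{cases}(z_j^*,u_j^*)&\text{if }\zeta_j=0,\\(\zeta_j,\mathbf 1_{A_i})&\text{otherwise,}\end{cases}$$

where $\zeta_j$ is the $j$th block of $\zeta$. Let $\tilde p(x,\zeta)$ be the resulting value of $p$. Each variable of $p$ is replaced by a function of at most $k$ bits, so $\tilde p$ has degree at most $Dk=N/4000$.

A slot of the first kind contributes zero to $z^{(l)}$ for all $l\ge i$. A slot of the second kind contributes $\zeta_j$ to $z^{(i)}$. It contributes zero to $z^{(l)}$ for $l>i$, since $A_l\not\subseteq A_i$. The new assignment therefore lies in $X_i$ and has $z^{(i)}=\zeta$. As $Q(x,0)=0$, it follows that $\tilde p(x,\zeta)Q(x,\zeta)\ge0$. Proposition 5 gives

$$\max_{X_i}|p|\ge\|\tilde p\|_\infty\ge G\,|\tilde p(x^*,0)|=G\max_{X_{i-1}}|p|.$$

The set $X_0$ is nonempty and $|p|\ge1$, so $\|p\|_\infty\ge G^m=2^{\Omega(b)}$. The statement about forests follows from Proposition 1(b). $\square$

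For these classifiers, copying each tree according to its weight gives a forest of depth $d$ and size $2^{O(b)}$. That naive translation is thus optimal up to a polynomial, even among translations into depth $D$.

## 4 Translations from BT to Deeper Forests

We now show how additional depth can be exploited. We need a bound on minors that does not depend on a diagonal scaling. It adapts the Cauchy–Binet analysis of weighted least squares [Ben-Tal and Teboulle, 1990]; see also [Stewart, 1989].

**Proposition 7.** *Let $A$ be a $\pm1$ matrix whose $a$ columns are linearly independent, and let $\Delta$ be a positive diagonal matrix. Let $Z$ have $h$ columns, all in the column space of $\Delta A$. If the entries of $A^{\mathsf T}Z$ have magnitude at most $\epsilon$, then every $h\times h$ minor of $Z$ has magnitude at most $(2a)^a\epsilon^h$.*

*Proof.* If $h>a$ the minors vanish, so assume $h\le a$. Put $E=A^{\mathsf T}Z$ and $M=\Delta A(A^{\mathsf T}\Delta A)^{-1}$. Then $A^{\mathsf T}M$ is the identity, and the hypothesis on $Z$ gives $Z=ME$.

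Fix a set $J$ of $h$ rows and a set $C$ of $h$ columns of $M$. Obtain $\tilde A$ from $A$ by replacing the columns in $C$ with the unit vectors indexed by $J$. The rows of $\tilde A^{\mathsf T}M$ indexed by $C$ are the rows of $M$ indexed by $J$, and its other rows are those of the identity. By Cauchy–Binet,

$$|\det M_{J,C}|=\frac{|\det(\tilde A^{\mathsf T}\Delta A)|}{\det(A^{\mathsf T}\Delta A)}=\frac{\left|\sum_I\Delta_I\det\tilde A_I\det A_I\right|}{\sum_I\Delta_I(\det A_I)^2}.$$

Here $I$ ranges over the sets of $a$ rows, and $\Delta_I$ is the product of the corresponding diagonal entries. Hadamard's inequality gives $|\det\tilde A_I|\le a^{a/2}$, and integrality gives $|\det A_I|\le(\det A_I)^2$. So $|\det M_{J,C}|\le a^{a/2}$.

Applying Cauchy–Binet and Hadamard's inequality to $Z=ME$, we get

$$|\det Z_J|\le\sum_C|\det M_{J,C}|\,|\det E_C|\le2^aa^{a/2}h^{h/2}\epsilon^h\le(2a)^a\epsilon^h.\qquad\square$$

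The gain comes from taking an $h$th root. The resulting exponent is the ratio $a/h$ of two dimensions, which can be made as small as $O(n/D)^d$.

**Proposition 8.** *For all $2\le d\le D\le n$, with an absolute implied constant,*

$$\log\mathrm{cost}(n,d,D)=O\!\left(\frac{D^2}d\left(\frac{3en}D\right)^d\log\frac{2n}D\right).$$

*Proof.* Let $fP>0$ with $P\in\mathcal P_d$. Put $\ell=\lfloor(D+d)/(2d)\rfloor\ge1$ and $k=\ell d$. Then $(2\ell-1)d\le D$ and $D/3\le k\le D$. Define

$$\rho=(en/k)^d,\qquad\Lambda=(2\rho^\ell)^\rho,\qquad\gamma=2^{-n-1}/\Lambda.$$

Fix a distribution $\mu$, and let $\eta$ be the maximum of $|\sum_x\mu f\chi_S|$ over $|S|\le D$. We prove that $\eta\ge\gamma^\ell$.

For $0\le i\le\ell$, let $t_i=2^{-n}\gamma^i$ and $Y_i=\{x:\mu(x)\ge t_i\}$. Let $h_i$ be the dimension of the restriction of $\mathcal P_{id}$ to $Y_i$. Since $Y_0$ is nonempty, $h_0=1$. Also $h_\ell\le\dim\mathcal P_k\le\rho^\ell$. Hence $h_{i+1}\le\rho h_i$ for some $i<\ell$. Write $h=h_i$ and $a=h_{i+1}$, and note that $a\le\rho^\ell$.

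We build two matrices with rows indexed by $Y_{i+1}$.

- The columns of $A$ are $a$ parities of degree at most $(i+1)d$ that form a basis of the restriction of $\mathcal P_{(i+1)d}$ to $Y_{i+1}$.
- The columns of $Z$ are the functions $\mu f\chi_S$, for $h$ parities $\chi_S$ of degree at most $id$ that are linearly independent on $Y_i$.

We have $\mu f\chi_S=(\mu/|P|)\cdot P\chi_S$ and $P\chi_S\in\mathcal P_{(i+1)d}$. So Proposition 7 applies with $\Delta=\mathrm{diag}(\mu/|P|)$.

On some $h$ points of $Y_i$, the parities defining $Z$ have a nonzero integer determinant. The corresponding minor of $Z$ has magnitude at least $t_i^h$. Each entry of $A^{\mathsf T}Z$ is the sum over $Y_{i+1}$ of $\mu f\chi_{S'}$ for some $|S'|\le(2i+1)d\le D$. Its magnitude is thus at most $\eta+2^nt_{i+1}$. Proposition 7 yields

$$t_i\le(2a)^{a/h}(\eta+2^nt_{i+1})\le\Lambda\eta+t_i/2.$$

Therefore $\eta\ge t_i/(2\Lambda)=\gamma^{i+1}\ge\gamma^\ell$.

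By Proposition 1(c), $f$ has a forest in $\mathrm{RF}_D$ of size $O(2^Dn\gamma^{-2\ell})$. Since $\rho k\ge en$, the logarithm of this size is $O(\ell\rho k\log(en/k))$. The statement follows from $\ell=k/d$ and $D/3\le k\le D$. $\square$

For fixed $d$, the quantity $b$ of Proposition 6 is $\Theta(n^dD^{2-d}/\log n)$. Propositions 6 and 8 therefore give our main result.

**Proposition 9.** *For every fixed $d\ge2$, the estimate (1) holds for all large $n$ and all $d\le D\le n/12000$.*

## 5 Translations into Very Deep Forests

The constant $1/12000$ can be replaced by any constant below $1/2$, at the price of a larger constant $d$.

**Proposition 10.** *For every $\varepsilon\in(0,1/2)$ there is $d_0$ such that, for every fixed $d\ge d_0$, the estimate (1) holds for all large $n$ and all $d\le D\le(1/2-\varepsilon)n$.*

*Proof.* In view of Propositions 8 and 9, it suffices to prove the lower bound $\Omega(n^2/\log n)$ for $D\le(1/2-\varepsilon)n$. Constants may depend on $\varepsilon$.

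Let $m=\lfloor\varepsilon^2n/20\rfloor$, $n'=n-m$ and $C=6000\ln(2/\varepsilon)$. Draw $2m$ subsets of $\{1,\dots,n'\}$, putting each element in each subset independently with probability $C/m$. Fix a family of more than $m/12000$ of these subsets. Each element lies in their symmetric difference independently, with probability at least $\frac12(1-e^{-C/6000})=\frac12-\frac\varepsilon4$. By Hoeffding's inequality, this symmetric difference has size greater than $(\frac12-\frac\varepsilon2)n'\ge D$, except with probability $e^{-\varepsilon^2n'/8}$. As $4^me^{-\varepsilon^2n'/8}=o(1)$, this holds for all such families with probability $1-o(1)$.

With probability at least $1/2$, the subsets have total size at most $4Cn$. Fix an outcome with both properties, and keep $m$ subsets $S_1,\dots,S_m$ of size at most $4Cn/m=O(1)$. Add to each of them a different element of $\{n'+1,\dots,n\}$. The map $\varphi:\{0,1\}^n\to\{0,1\}^m$ given by $\varphi_i(x)=\bigoplus_{j\in S_i}x_j$ is then surjective and linear over $\mathbb F_2$.

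Let $f$ be given by Proposition 6 for $m$ variables and depths $2$ and $\lfloor m/12000\rfloor$. By Proposition 1(a), $f\circ\varphi$ has a representation in $\mathrm{BT}_{d_0}$ for a constant $d_0$. A forest in $\mathrm{RF}_D$ with $t$ trees for $f\circ\varphi$ yields $p\in\mathcal P_D$ with $1\le(f\circ\varphi)p\le2t+1$.

Average $p$ over the fibers of $\varphi$. A parity $\chi_S$ averages to $\chi_I$ if $S$ is the symmetric difference of $(S_i)_{i\in I}$, and to zero if there is no such $I$. The average $\bar p$ thus has degree at most $m/12000$, and $1\le f\bar p\le2t+1$. Proposition 6 gives $t\ge2^{\Omega(m^2/\log m)}$. $\square$

On the other hand, (1) cannot hold up to $D=n-o(n)$.

**Proposition 11.** *Fix $d\ge2$ and let $c_d=2^{-d-2}/(d+1)$. If $(1-c_d)n\le D\le n$, then $\log\mathrm{cost}(n,d,D)=\Theta(n)$.*

*Proof.* Let $fP>0$ with $P\in\mathcal P_d$, let $\mu$ be a distribution, and put $\psi=\mu f$ and $\delta=2^{-d-1}$. The numbers $\hat\psi(S)=\sum_x\psi\chi_S$ satisfy $\sum_S\hat\psi(S)^2=2^n\|\psi\|_2^2\ge1$. Draw $S$ with probability proportional to $\hat\psi(S)^2$.

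Let $J$ be a set of $d+1$ variables, and let $X$ be a subcube whose free variables are $J$. Since $\sum_XP\chi_J=0$, the function $f\chi_J$ takes both signs on $X$. Cauchy–Schwarz, applied to the points of each sign, gives $(\sum_X\psi\chi_J)^2\le(2^{d+1}-1)\sum_X\psi^2$. By Parseval's identity in the variables outside $J$,

$$\sum_{S\supseteq J}\hat\psi(S)^2=2^{n-d-1}\sum_X\Big(\sum_{x\in X}\psi(x)\chi_J(x)\Big)^2\le(1-\delta)\,2^n\|\psi\|_2^2.$$

That is, $\Pr[J\subseteq S]\le1-\delta$. If $|S|>D$, a uniformly random $J$ is contained in $S$ with probability at least $1-(d+1)c_d=1-\delta/2$. Hence $\Pr[|S|>D]\le(1-\delta)/(1-\delta/2)\le1-\delta/2$. Some $S$ with $|S|\le D$ therefore has $\hat\psi(S)^2\ge\delta2^{-n-1}$, and Proposition 1(c) gives the upper bound.

The lower bound is a consequence of [Sherstov, 2021, Theorem 1.2]. That theorem provides a function $f(x,y)=\mathrm{sgn}(w_0+\sum_{i=1}^mw_ix_iy_i)$ and a distribution $\mu$ such that $|\sum_{A\times B}\mu f|\le2^{-\Omega(m)}$ for all $A,B\subseteq\{0,1\}^m$. Take $m=\lfloor n/2\rfloor$. The function $f$ has a representation in $\mathrm{BT}_2$, and the assignments reaching any leaf of a tree form a set $A\times B$. So every forest of size $s$ for $f$ satisfies

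$$1\le\sum\mu f\Big(1+2\sum_iT_i\Big)\le(2s+1)2^{-\Omega(m)}.\qquad\square$$

## 6 Other Related Work

The separation in [de Colnet and Marquis, 2023] rests on a threshold circuit lower bound of Goldmann *et al.* [1992]. The largest weight needed when the degree is not allowed to grow was determined by Håstad [1994] for linear threshold functions and by Podolskii [2009] for every fixed degree. Tradeoffs between degree and weight for decision lists are studied in [Beigel, 1994; Servedio *et al.*, 2012; Podolskii and Proskurin, 2022].

The work closest to Section 3 is [Podolskii, 2011]. Its bound remains stronger than ours, by at most a factor $O(\log n)$ in the exponent, when $D$ is below a small power of $\log n$. Bun and Thaler [2018] obtain related bounds for small-depth circuits at degree $n^{1/2-\delta}$.

Several ideas in Section 3 have earlier sources. Forcing a polynomial to grow level by level goes back to [Beigel, 1994]. Indexing more than $n$ levels by tuples of variables is the approach of [Podolskii, 2009; Podolskii, 2011]. Random linear forms whose level sets look alike to polynomials of linear degree underlie [Sherstov, 2013; Sherstov, 2021], and Proposition 3 is a variant of that idea. Smoothness of an averaged function is also exploited, for sign rank, by Bun and Juvekar [2026]. The ingredient we add is the family of rays in Propositions 4 and 5. It allows the same variables $x$ to yield an exponential factor $\Omega(N/\log N)$ times.

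## 7 Conclusion & Perspectives

We have shown that translating $\mathrm{BT}_d$ into $\mathrm{RF}_D$ costs $2^{\widetilde\Theta(n^d/D^{d-2})}$ in the worst case, for every fixed $d\ge2$ and all $D$ up to a constant fraction of $n$. For XAI purposes, this quantifies what is gained by an algorithm that accepts deeper forests. For $d=2$, the exponent changes by logarithmic factors at most. For $d\ge3$, it decreases polynomially with $D$, but it is still nearly quadratic when $D$ is a small constant fraction of $n$.

Three questions remain. The two sides of (1) differ by a factor $O(\log n\cdot\log(2n/D))$, which we have not removed. The exact depth at which the exponent drops from $\widetilde\Theta(n^2)$ to $\Theta(n)$ is unknown; for large $d$, it lies between $(1/2-\varepsilon)n$ and $(1-c_d)n$. Finally, our hard classifiers are obtained by a probabilistic argument, and an explicit construction would be of interest.
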